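\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\allowdisplaybreaks
\setcitestyle{authoryear,round}

\title{Possibility and impossibility results for randomized strongly group-strategyproof multi-winner approval-based voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-winner approval-based voting rule elects $k$ out of $m$ alternatives. It is strongly group-strategyproof if no coalition can misreport so that one member gains and none loses. Caragiannis, LeGrand, Markakis, and Pountourakis showed that, for deterministic rules and $k\leq m-2$, this property is incompatible with unanimity. We study how far their result extends to randomized rules, when agents minimize their expected Hamming distance from the committee. The answer depends on the two trivial ballots, which approve nothing and everything. If these are excluded, the impossibility fails for every $k$, $m$, and number of agents. We construct a unanimous rule that is strongly group-strategyproof in expectation and approximates minimax approval voting within $3-\frac{2}{k+1}+\varepsilon$. If all ballots are allowed, the two properties are compatible for $k\in\{1,m-1\}$, but not when $\min\{k,m-k\}\geq 26$ and there are at least six agents. Moreover, when all ballots are allowed and the number of agents exceeds a (very large) absolute constant, the best expected number of seats that such a group-strategyproof rule can guarantee to a unanimously approved committee is $k^2/m+\Theta(1)$. A uniformly random committee already achieves $k^2/m$.
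\end{abstract}

\section{Introduction}
In an {\em approval-based committee election}, every voter marks the candidates she finds acceptable, and a voting rule fills $k$ seats from a pool of $m$ candidates. A voter's satisfaction is the number of her candidates that are elected. The same model describes the selection of projects of equal cost, the labeling of data under a capacity constraint, and the placement of a facility in one layer of a hypercube.

Voters may try to improve the outcome by misreporting, either alone or in groups. Individual manipulation is easy to prevent, e.g., by electing the $k$ most approved candidates with a fixed tie-breaking order. Groups are harder to deal with, because approval preferences have many ties. A voter who does not care which of two committees wins can lie at no cost on behalf of somebody who does. A rule that withstands all deviations in which one member of a coalition gains and no member loses is called {\em strongly group-strategyproof} (strongly GSP).

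\citet{CLMP24} proved that, for $k\leq m-2$, a deterministic strongly GSP rule cannot be {\em unanimous}: it must sometimes reject a committee that is the exact ballot of every voter. As a consequence, these rules have no finite approximation ratio for minimax approval voting, which answered a question of \citet{CKM10}. Their argument also covers probability distributions over deterministic strongly GSP rules. It does not cover the other standard treatment of randomization, in which voters compare lotteries by their {\em expected} satisfaction.

We ask whether the impossibility can be improved to cover this case. There is a natural reason to expect so. A little noise can make lying costly for a voter who would otherwise be indifferent, but unanimity forbids noise when all voters agree. Hence, the coalition of all voters can obtain any committee with certainty, and every lottery that the rule returns has to survive this competition. It turns out that this obstacle can be overcome, provided that no voter is indifferent among {\em all} committees. If such voters may be present, a much stronger impossibility holds in large elections.

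\subsection{Our Results}
Call the empty ballot and the ballot that approves all candidates {\em trivial}. The construction of \citet{CLMP24} uses only non-trivial ballots, so their impossibility holds when the trivial ones are excluded. In Section~\ref{sec:possibility}, we show that, on this domain, an arbitrarily small amount of randomization removes it. For every $k$, $m$, number of voters, and $\varepsilon>0$, we construct a unanimous rule that is strongly GSP in expectation and agrees with serial dictatorship with probability at least $1-\varepsilon$ (Theorem~\ref{thm:possible}). Both unanimity and strong group-strategyproofness hold exactly. The construction works for any finite set of outcomes and any finite set of non-constant cost functions.

In Section~\ref{sec:impossibility}, we allow all ballots. Unanimous rules that are strongly GSP in expectation still exist for $k\in\{1,m-1\}$ and for $(m,k)=(4,2)$ (Theorem~\ref{thm:small}). They do not exist when $\min\{k,m-k\}\geq 26$ and there are at least six voters (Theorem~\ref{thm:six}). We then determine, up to an additive constant, how close to unanimity one can get. If the number of voters exceeds an absolute constant, then for every rule that is strongly GSP in expectation there is a committee which gets at most $k^2/m+O(1)$ seats in expectation, whatever the ballots are (Theorem~\ref{thm:main}). Ignoring the ballots and choosing uniformly at random gives every committee $k^2/m$ seats, and Theorem~\ref{thm:small} guarantees more than $k^2/m+1/4$ to a unanimously approved one. The constants in Theorem~\ref{thm:main} are very large, so this result is an asymptotic one. For $m=2k$ and enough voters, it says that admitting two more ballots lowers the best guarantee from $k$ seats to $k/2+\Theta(1)$.

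Section~\ref{sec:implications} revisits the applications of \citet{CLMP24}. With non-trivial ballots, we obtain an approximation ratio of $3-\frac{2}{k+1}+\varepsilon$ for minimax approval voting. Up to $\varepsilon$, this is the ratio that \citet{CKM10} achieve under {\em weak} group-strategyproofness, where all members of a coalition must gain. In the absence of completely indifferent agents, we also get positive results for participatory budgeting, classification, and constrained facility location.

\subsection{Further Related Work}
The work closest to ours is that of \citet{CLMP24}; see \citet{LS23} for background on committee elections. Strongly GSP rules with two outcomes were studied by \citet{M12} and \citet{BBM12}. The rules of Theorem~\ref{thm:small} are in the spirit of their consensus and veto rules, with a lottery as the default outcome. For lotteries over single winners and approval ballots, \citet{BMS05} show that anonymous and neutral rules cannot, in general, combine group-strategyproofness with ex post efficiency. Our rules are not ex post efficient, and our negative results assume neither symmetry nor any efficiency beyond unanimity. With unrestricted cardinal utilities, strategyproofness and ex ante efficiency lead to dictatorship \citep{H80}; \citet{B27} gives a recent strengthening. To the best of our knowledge, the compatibility of unanimity with strong group-strategyproofness in expectation has not been studied for committees.

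We borrow several tools. Rewarding truthful reports through lotteries that are used with small probability is a technique from virtual implementation \citep{AM92}; see also \citet{NST12}. Lemma~\ref{lem:lotteries} is a variant of a lemma of \citet{AM92}. What we add is a choice of probabilities that deters coalitions and vanishes on unanimous profiles. Our negative results start from the fact that empty ballots force a form of {\em population monotonicity}. \citet{G07} showed that, together with efficiency, solidarity properties of this kind give rise to a status quo that protects every agent. Lemma~\ref{lem:basic}(c) is an analogue of this result. Finally, Lemma~\ref{lem:round} is standard linear-algebraic rounding, in the style of \citet{BF81}.

\section{Definitions}
There is a set $N=[n]$ of {\em agents} and a set $A$ of $m$ {\em alternatives}. A {\em committee} is a subset of $A$ of size $k$, where $1\leq k\leq m-1$. A {\em profile} $P=(P_1,\dots,P_n)$ lists a ballot $P_i\subseteq A$ for each agent. The cost of agent $i$ for committee $C$ is the Hamming distance
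\[d(P_i,C)=|P_i|+k-2|P_i\cap C|.\]
The ballots $\emptyset$ and $A$ are {\em trivial}. They are the only ones for which all committees have the same cost.

A {\em randomized rule} $R$ maps each profile to a lottery $R(P)$ over committees, and agents evaluate lotteries by their expected cost. The parameters $n$, $m$, and $k$ are fixed for each rule. When we restrict the set of ballots, the restriction applies to both true and reported ones.

For $x\in\mathbb{R}^A$ and $Q\subseteq A$, we write $x(Q)=\sum_{a\in Q}x_a$. The indicator vector of $Q$ is $\one_Q$, and $\one$ is the all-ones vector. We denote by $x_P\in[0,1]^A$ the vector of probabilities with which the alternatives are elected under $R(P)$. Thus, $x_P(A)=k$, and an agent with ballot $Q$ wants to maximize $x_P(Q)$. Conversely, every $x\in[0,1]^A$ with $x(A)=k$ arises from some lottery.

\subsection{Manipulation and unanimity for randomized rules}
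Let $P$ be the true profile and $P'$ the reported one. Agent $i$ {\em lies} if $P'_i\neq P_i$. She {\em gains} (respectively, {\em loses}) if her true expected cost is strictly smaller (respectively, strictly larger) under $R(P')$ than under $R(P)$.

\begin{definition}
A randomized rule is {\em strongly GSP in expectation} if there are no profiles $P,P'$ and coalition $S\subseteq N$ such that $S$ contains all agents who lie, no agent of $S$ loses, and some agent of $S$ gains.
\end{definition}

Equivalently, whenever some agent gains, some agent who lies loses.

\begin{definition}
The {\em guarantee} of a randomized rule $R$ is $\mu(R)=\min_C x_{(C,\dots,C)}(C)$, where $C$ ranges over all committees. The rule is {\em unanimous} if $\mu(R)=k$.
\end{definition}

Complementing all ballots and committees preserves Hamming distances. It turns a rule for committee size $k$ into one for size $m-k$, and it preserves strong group-strategyproofness in expectation, unanimity, and the difference $\mu(R)-k^2/m$. We refer to this operation as {\em complementation}.

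\section{Our Possibility Result}\label{sec:possibility}
We work in a more general setting, which we will need in Section~\ref{sec:implications}. Let $X$ be a finite set of outcomes, numbered by a bijection $\iota:X\to\{1,\dots,|X|\}$. Each agent reports a {\em type} from a finite set, and each type specifies a cost function on $X$. A {\em favourite} of a type is an outcome of minimum cost. Our starting point is the following Pareto-efficient deterministic rule.

\begin{quote}
{\bf Serial dictatorship:} Return the outcome $C$ that lexicographically minimizes the vector consisting of the costs of agents $1,\dots,n$ for $C$, followed by $\iota(C)$.
\end{quote}

\begin{theorem}\label{thm:possible}
Consider finite sets of outcomes and types such that no type has a constant cost function. For every $n$ and $\varepsilon>0$, there is a randomized rule that is strongly GSP in expectation and returns the outcome of serial dictatorship with probability at least $1-\varepsilon$, and with probability $1$ if the agents have a common favourite. In particular, for approval elections with non-trivial ballots, unanimous rules that are strongly GSP in expectation exist for all $n$, $m$, and $k$.
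\end{theorem}

The rest of the section proves this theorem. The idea is to add noise whose magnitude is governed by the first agent who does not get a favourite. The earlier this agent comes, the more noise there is. The noise helps her, so she will not join an attempt to remove it, and it hurts all agents before her. Lower-order terms increase the noise whenever these earlier agents steer the outcome.

Rescale the cost function of each type $t$ by a positive affine map to a {\em loss} $\ell_t$ with minimum $0$ and maximum $1$. This does not change preferences over lotteries. Types with the same loss will be treated identically, so we may assume that distinct types have distinct losses. We view outcomes and lotteries as vectors in $\mathbb{R}^X$, extend $\ell_t$ linearly, and let $U$ be the uniform lottery. Note that $\ell_t(U)>0$.

\begin{lemma}\label{lem:lotteries}
There are lotteries $w_t$, one for each type, such that
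\begin{itemize}
\item[(i)] $\ell_t(w_s)>0$ for all types $s$ and $t$;
\item[(ii)] $\ell_t(w_t)<\ell_t(C)$ for every outcome $C$ that is not a favourite of $t$;
\item[(iii)] $\ell_t(w_t)<\ell_t(w_s)$ for all types $s\neq t$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\ell_t(U)\one-\ell_t=\beta_tv_t$, where $\beta_t>0$ and $v_t$ is a Euclidean unit vector. The coordinates of $v_t$ sum to zero, and distinct types have distinct vectors $v_t$. Let $F_t$ be a favourite of $t$, let $\theta>0$ be smaller than every positive loss of an outcome, and set
\[w_t=(1-\theta)F_t+\theta\left(U+\frac{v_t}{2|X|}\right).\]
This lottery has full support, which gives (i). We have $\ell_t(w_t)\leq\theta$, which gives (ii). Finally, $\ell_t(F_t)\leq\ell_t(F_s)$, and $\ell_t(v_s)=-\beta_t\ip{v_t}{v_s}$ is uniquely minimized at $s=t$. This gives (iii).
\end{proof}

\begin{definition}[Perturbed serial dictatorship]\label{def:rule}
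Given a profile $P$, let $C$ be the outcome of serial dictatorship. The {\em conflict index} $j$ of $P$ is the smallest index such that agents $1,\dots,j$ have no common favourite. If there is no such index, set $j=n+1$ and $R(P)=C$. Otherwise, set
\begin{equation}\label{eq:rule}
R(P)=C+\sum_{i=j}^{n}\Big(\eta^{2i}(w_{P_i}-C)+\eta^{2i+1}\ell_{P_i}(C)(U-C)\Big)+\eta^{2n+2}\iota(C)(U-C),
\end{equation}
where $\eta>0$ is a small parameter.
\end{definition}

For small $\eta$, this is a lottery that returns $C$ with probability at least $1-\varepsilon$. Observe that $C$ is a favourite of agents $1,\dots,j-1$ and, if $j\leq n$, it is not a favourite of agent $j$.

\begin{example}
Let $A=\{a,b,c\}$, $k=1$, and $P=(\{a,b\},\{a\},\{b\})$. Serial dictatorship elects $a$, and agent $1$ can help agent $3$ for free by reporting $\{b\}$. Under $R$, this report lowers the conflict index from $3$ to $2$. The probability of electing $c$ rises from $\Theta(\eta^6)$ to $\Theta(\eta^4)$, so agent $1$ loses.
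\end{example}

\begin{lemma}\label{lem:liar}
Let $P$ be a true profile with conflict index $j\leq n$, and let $P'$ be any reported profile. For all sufficiently small $\eta$, either $R(P')=R(P)$ or some agent who lies loses.
\end{lemma}

\begin{proof}
Let $C$ and $C'$ be the outcomes of serial dictatorship on $P$ and $P'$, and let $j'$ be the conflict index of $P'$. We abbreviate the true loss $\ell_{P_i}$ by $\ell_i$. The difference $\Delta_i=\ell_i(R(P'))-\ell_i(R(P))$ is a polynomial in $\eta$. If its lowest-order non-zero coefficient is positive, then agent $i$ loses for all small $\eta$.

{\em Case 1: $j'<j$.} The first $j'$ agents have a common favourite in $P$ but not in $P'$, so some agent $i\leq j'$ lies. Since $\ell_i(C)=0$, we have $\ell_i(R(P))=O(\eta^{2j})$. On the other hand, $\ell_i(R(P'))\geq\eta^{2j'}\ell_i(w_{P'_{j'}})$. By Lemma~\ref{lem:lotteries}(i), agent $i$ loses.

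In the remaining cases $j'\geq j$, so $C'$ is a favourite of the reported type of every agent $h<j$. If $\ell_h(C')>0$ for such an agent, then she lies and $\Delta_h$ has a positive constant term. We may therefore assume that
\begin{equation}\label{eq:prefix}
\ell_h(C')=\ell_h(C)=0\quad\text{for all }h<j.
\end{equation}

{\em Case 2: $j'>j$.} By \eqref{eq:prefix} and the definition of $C$, we have $\ell_j(C')\geq\ell_j(C)>0$. As $C'$ is a favourite of $P'_j$, agent $j$ lies. Moreover,
\[\Delta_j=\ell_j(C')-\ell_j(C)+\eta^{2j}\big(\ell_j(C)-\ell_j(w_{P_j})\big)+O(\eta^{2j+1}),\]
so she loses by Lemma~\ref{lem:lotteries}(ii).

{\em Case 3: $j'=j$.} Compare the sequence
\[\big(P_j,\ \ell_{P_j}(C),\ P_{j+1},\ \ell_{P_{j+1}}(C),\ \dots,\ P_n,\ \ell_{P_n}(C),\ \iota(C)\big)\]
with the corresponding sequence for $P'$ and $C'$. Its entries correspond to the powers $\eta^{2j},\dots,\eta^{2n+2}$ in \eqref{eq:rule}. If the two sequences are equal, then $R(P')=R(P)$. Otherwise, consider the first entry in which they differ.

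Suppose that this entry is the type of agent $i$. Then, she lies. By \eqref{eq:prefix} and the equality of the earlier entries, $\ell_h(C')=\ell_h(C)$ for all $h<i$, and hence $\ell_i(C')\geq\ell_i(C)$. If the inequality is strict, $\Delta_i$ has a positive constant term. If not, all terms of $\Delta_i$ of degree less than $2i$ cancel. The coefficient of $\eta^{2i}$ is then $\ell_i(w_{P'_i})-\ell_i(w_{P_i})$, which is positive by Lemma~\ref{lem:lotteries}(iii).

Suppose instead that the entry is the loss of agent $i$. Again, $C$ and $C'$ have the same true losses for all agents before $i$. Since $P'_i=P_i$, we get $\ell_i(C')>\ell_i(C)$. Agents $j,\dots,i$ do not lie. Some agent $h<j$ must lie, because otherwise both $C$ and $C'$ would lexicographically minimize $(\ell_1,\dots,\ell_i)$. By \eqref{eq:prefix}, all terms of $\Delta_h$ of degree less than $2i+1$ cancel, and the next coefficient is $(\ell_i(C')-\ell_i(C))\ell_h(U)>0$.

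Finally, suppose that only the last entry differs. Then, $C$ and $C'$ have the same true losses for all agents, so $\iota(C')>\iota(C)$. Since $P'\neq P$, some agent $h<j$ lies, and $\Delta_h=\eta^{2n+2}(\iota(C')-\iota(C))\ell_h(U)>0$.
\end{proof}

There are finitely many pairs of profiles, so a single value of $\eta$ works for all of them. If the true profile has a common favourite, then $R$ returns one and nobody can gain. Otherwise, Lemma~\ref{lem:liar} shows that every deviation which changes the lottery hurts an agent who lies. In an approval election where all ballots equal the same committee, this committee is the unique common favourite, so $R$ is unanimous. This completes the proof of Theorem~\ref{thm:possible}.

\section{Our Impossibility Results}\label{sec:impossibility}
Throughout this section, {\em all} ballots are allowed. An agent with a trivial ballot never loses, so noise cannot keep her from lying. We first record what remains possible.

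\begin{theorem}\label{thm:small}
For all $n$, $m$, and $k$, there is a rule $R$ on the domain of all ballots that is strongly GSP in expectation and has
\[\mu(R)=\frac{k^2}{m}+\frac{\max\{k,m-k\}^2}{m(m-1)}>\frac{k^2}{m}+\frac14.\]
This rule is unanimous if $k\in\{1,m-1\}$. A unanimous rule that is strongly GSP in expectation also exists for $(m,k)=(4,2)$ and every $n$.
\end{theorem}

\begin{proof}
By complementation, assume that $k\leq m/2$. If some alternative belongs to all non-empty ballots, elect the first such alternative $a$ together with $k-1$ uniformly random others. Otherwise, elect a uniformly random committee. Compared to the uniform lottery, the lottery for $a$ changes the expected number of elected members of a ballot $Q$ by
\[\frac{m-k}{m-1}\left(|Q\cap\{a\}|-\frac{|Q|}{m}\right).\]
This gives the stated value of $\mu(R)$, which equals $k$ for $k=1$. If the non-empty true ballots have a common alternative, every agent gets a best lottery in the range of $R$. If they do not, then obtaining the lottery for $a$ requires a lie from an agent whose ballot is non-empty and does not contain $a$. This agent loses.

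Now let $(m,k)=(4,2)$. Call $v\in\mathbb{R}^A$ {\em generic} if $v(A)=0$ and $v(Q)\neq0$ for all non-trivial $Q$. Choose generic vectors $v_1,\dots,v_T$ that represent all sign patterns of generic vectors on the ballots, and let $v_{T+1}=v_1$. Set $q_t=\frac12\one+\eta^tv_t$ for a sufficiently small $\eta>0$. A profile {\em accepts} $t\leq T$ if $v_t$ is positive on all its non-trivial ballots. The rule returns a common favourite if there is one. Otherwise, it returns a lottery with election probabilities $q_t$, where $t$ is the first accepted index, or $t=T+1$ if there is none.

It suffices to consider a true profile $P$ without a common favourite. Let its outcome be $q_t$. Nobody gains from a deviation to $q_s$ with $s>t$. A deviation to $q_s$ with $s<t$ requires a lie from an agent with $v_s(P_i)<0$, and she loses. Finally, consider a successful deviation to a common favourite $C$ of the reported ballots. Agents who do not lie get a favourite, so no agent loses. For $v=\one_C-\frac12\one$, this means that $v(P_i)\geq\eta^tv_t(P_i)$, and hence $v(P_i)\geq0$, for all $i$. Since $(m,k)=(4,2)$, the inequality $v(P_i)>0$ makes $C$ a favourite of $P_i$. Thus, $v$ vanishes on some non-trivial ballot of $P$, and $v_t$ is negative on every such ballot. In particular, $t=T+1$. But $v-\eta v_t$ is generic and positive on all non-trivial ballots of $P$. So, $P$ accepts some index, a contradiction.
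\end{proof}

Our two negative results are the following.

\begin{theorem}\label{thm:six}
If all ballots are allowed, $n\geq6$, and $\min\{k,m-k\}\geq26$, then no randomized rule is both unanimous and strongly GSP in expectation.
\end{theorem}

\begin{theorem}\label{thm:main}
There are absolute constants $n_0$ and $c$ such that the following holds for all $n\geq n_0$, $m$, and $k$. If a rule $R$ on the domain of all ballots is strongly GSP in expectation, then there is a committee $C$ with $x_P(C)\leq k^2/m+c$ for every profile $P$. In particular, $\mu(R)\leq k^2/m+c$.
\end{theorem}

For the rest of the section, fix $n\geq 6$ and a rule $R$ that is strongly GSP in expectation. Both proofs use only the three properties in the next lemma.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{itemize}
\item[(a)] If $P'$ is obtained from $P$ by changing only empty ballots, then $x_{P'}(P_i)\leq x_P(P_i)$ for all $i$.
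\item[(b)] There are no profiles $P,P'$ with $x_{P'}(P_i)\geq x_P(P_i)$ for all $i$ and strict inequality for some $i$.
\item[(c)] There is a vector $p\in[0,1]^A$ with $p(A)=k$ such that $x_P(P_i)\geq p(P_i)$ for every agent $i$ and every profile $P$ that contains an empty ballot.
\end{itemize}
\end{lemma}

\begin{proof}
A violation of (a) is a successful deviation by agent $i$ and the agents with empty ballots. A violation of (b) is a successful deviation by all agents.

For (c), let $Q$ be non-trivial. Let $g_{ij}(Q)$ be the expected number of elected members of $Q$ when agent $i$ reports $Q$, agent $j$ reports $A\setminus Q$, and all other ballots are empty. If $P$ is any profile with $P_i=Q$ and $P_j=A\setminus Q$, then (a) gives $x_P(Q)\leq g_{ij}(Q)$ and $x_P(A\setminus Q)\leq k-g_{ij}(Q)$. Hence, $x_P(Q)=g_{ij}(Q)$. Two disjoint pairs of agents can make these reports in the same profile, so they have the same value. As $n\geq6$, any two pairs are disjoint from a common third pair. Thus, $g_{ij}(Q)$ equals a number $g(Q)$ that does not depend on $i$ and $j$.

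Set $g(\emptyset)=0$ and $g(A)=k$. Then, $x_P(Q)=g(Q)$ whenever $P$ contains both $Q$ and $A\setminus Q$. For disjoint $Q$ and $Q'$, a profile containing $Q$, $Q'$, $Q\cup Q'$, and their complements shows that $g(Q\cup Q')=g(Q)+g(Q')$. Therefore, $g(Q)=p(Q)$, where $p_a=g(\{a\})$. Finally, let $P$ contain an empty ballot and let $P_i\neq\emptyset$. Replacing that empty ballot by $A\setminus P_i$ and applying (a) gives $x_P(P_i)\geq p(P_i)$.
\end{proof}

We call $p$ the {\em status quo}. The goal in both proofs is to find a few ballots whose gains over the status quo are forced to add up to more than is available.

\subsection{Unanimity fails with six agents}
We prove Theorem~\ref{thm:six}. Suppose that $R$ is unanimous and, by complementation, that $26\leq k\leq m/2$. Order the alternatives by non-decreasing $p_a$. Let $B_0$ be the shortest initial segment for which $K=|B_0|-p(B_0)$ is at least $6$. It exists because $m-k\geq 6$, and $K<7$. The average of $p$ on $B_0$ is at most $k/m\leq1/2$, so $p(B_0)\leq K$ and $p(A\setminus B_0)>19$. Greedily choose disjoint sets $B_1,B_2\subseteq A\setminus B_0$ with $17/3\leq p(B_i)<20/3$, and let $B_3$ contain all remaining alternatives. Then, $p(B_3)>17/3$, and so
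\begin{equation}\label{eq:blocks}
K-2\geq \frac{2K}{3}\qquad\text{and}\qquad p(B_i)-1\geq\frac{2K}{3}\quad\text{for }i=1,2,3.
\end{equation}

Let $P$ be the profile in which agent $i$ reports $Q_i=B_0\cup B_i$ for $i=1,2,3$, and all other ballots are empty. Let $P'$ be obtained by changing the ballot of agent $4$ to $B_1$, and write $x=x_{P'}$.

\begin{lemma}\label{lem:boundary}
We have $x(B_0)>|B_0|-2$, or $x(B_2)<1$, or $x(B_3)<1$.
\end{lemma}

\begin{proof}
Assume that all three inequalities fail. With $\alpha=x(B_1)$, $\beta=x(Q_2)$, and $\gamma=x(Q_3)$, we have
\[\big(x(B_0),x(B_1),x(B_2),x(B_3)\big)=(\alpha+\beta+\gamma-k,\ \alpha,\ k-\alpha-\gamma,\ k-\alpha-\beta).\]
On the right-hand side, replace $(\alpha,\beta,\gamma)$ by $(\lceil\alpha\rceil,\lfloor\beta\rfloor+1,\lceil\gamma\rceil)$. This gives integers $c_0,c_1,c_2,c_3$ with sum $k$. They satisfy $x(B_0)<c_0<x(B_0)+3$, $c_1=\lceil x(B_1)\rceil$, and $x(B_i)-2<c_i\leq x(B_i)$ for $i=2,3$. By our assumption, $0\leq c_i\leq|B_i|$ for all $i$. Hence, some committee $C$ has exactly $c_i$ members in each $B_i$. It has $\lceil\alpha\rceil$ members in $B_1$, $\lfloor\beta\rfloor+1$ in $Q_2$, $\lceil\gamma\rceil$ in $Q_3$, and $c_0+c_1>x(Q_1)$ in $Q_1$. By unanimity, $R$ returns $C$ on the profile $(C,\dots,C)$. This contradicts Lemma~\ref{lem:basic}(b).
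\end{proof}

Let $z=x-p$, so that $z(A)=0$. By Lemma~\ref{lem:basic}(c), the numbers $z(B_1)$, $z(Q_2)$, and $z(Q_3)$ are non-negative. Their sum is $z(B_0)$, and each of $-z(B_2)$ and $-z(B_3)$ is the sum of two of them. Using Lemma~\ref{lem:boundary} and \eqref{eq:blocks}, we get
\[z(Q_1)\geq z(B_0)=\max\{z(B_0),-z(B_2),-z(B_3)\}>\frac{2K}{3}.\]
Lemma~\ref{lem:basic}(a) now implies $(x_P-p)(Q_1)>2K/3$. Letting agent $4$ report $B_2$ or $B_3$ instead gives the same bound for $Q_2$ and $Q_3$. But then
\[2K<\sum_{i=1}^3(x_P-p)(Q_i)=2(x_P-p)(B_0)\leq2K.\]
This contradiction completes the proof of Theorem~\ref{thm:six}.

\subsection{The range is close to a line}
We turn to Theorem~\ref{thm:main} and no longer assume unanimity. Let $Y$ be the finite set of all vectors $x_P-p$. Every $y\in Y$ has entries in $[-1,1]$ and satisfies $y(A)=0$. For a list $L$ of fewer than $n$ ballots, let $z_L=x_P-p$, where $P$ consists of $L$ followed by empty ballots.

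The outline is as follows. We first show that, if all ballots of a list clearly benefit from some $y\in Y$, then the rule gives each of them almost its benefit from $y$. If $Y$ had two substantially different directions, we could apply this to both with the same list and obtain a vector that is too large to belong to $Y$. So, $Y$ is close to a line, and some committee is almost unaffected by moving along this line. We begin with a rounding tool.

\begin{lemma}\label{lem:round}
Let $B$ be a finite set and let $f_1,\dots,f_s\in[-\delta,\delta]^B$.
\begin{itemize}
\item[(i)] Every $w\in[0,1]^B$ is a convex combination of vectors $\one_Q$ with $|f_j(Q)-\ip{w}{f_j}|\leq s\delta$ for all $j$.
\item[(ii)] If $w_1,\dots,w_t\in[0,1]^B$ sum to $\one$, then $B$ has a partition into (possibly empty) sets $B_1,\dots,B_t$ with $|f_j(B_i)-\ip{w_i}{f_j}|\leq st\delta$ for all $i$ and $j$.
\end{itemize}
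\end{lemma}

\begin{proof}
For (i), consider the polytope of vectors in $[0,1]^B$ that have the same inner products with $f_1,\dots,f_s$ as $w$. Each vertex has at most $s$ fractional coordinates and is a convex combination of the vectors obtained by rounding them.

For (ii), consider the polytope of $t$-tuples of non-negative vectors that sum to $\one$ and have the same $st$ inner products as $(w_1,\dots,w_t)$. A vertex has at most $|B|+st$ positive coordinates, so it splits at most $st$ elements of $B$ among several parts. Assign these elements arbitrarily.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $y\in Y$, $\delta>0$, and let $r$ be a positive integer. Suppose that $A$ is partitioned into $b$ cells, where $2^b<n$ and $|y(B)|\leq\delta$ for every cell $B$. Let $L$ be a list of distinct unions of cells such that $y(Q)\geq r\delta$ for all $Q\in L$. Then,
\[z_L(Q)\geq\left(1-\frac{2}{\sqrt r}\right)y(Q)\quad\text{for all }Q\in L.\]
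\end{lemma}

\begin{proof}
We may assume that $L$ is non-empty. For $i\in[r]$, let $L_i$ list all unions of cells $Q$ with $y(Q)\geq i\delta$. Order them so that each of $L,L_r,L_{r-1},\dots,L_1$ is a prefix of the next. Set $e_i=y-z_{L_i}$ and note that $e_i(A)=0$. We prove by induction that
\begin{equation}\label{eq:induction}
e_i(Q)\leq\frac{y(Q)+(i-1)\delta}{\sqrt i}\quad\text{for all }Q\in L_i.
\end{equation}
For $i=1$, this is Lemma~\ref{lem:basic}(c). Assume that it holds for some $i<r$. By Lemma~\ref{lem:basic}(b), there is a ballot $G\in L_i$ with $e_i(G)\leq0$. Given $Q\in L_{i+1}$, define
\[\tau=\frac{y(G)+(i+1)\delta}{y(G)+y(Q)}\in(0,1]\qquad\text{and}\qquad w=\tau\one_Q+(1-\tau)\one_{A\setminus G}.\]
The vector $w$ is constant on cells, and $\ip{w}{y}=(i+1)\delta$. By Lemma~\ref{lem:round}(i), applied to the set of cells with $s=1$, it is a convex combination of indicator vectors of ballots in $L_i$. Averaging \eqref{eq:induction} accordingly yields
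\[\tau e_i(Q)\leq\tau e_i(Q)-(1-\tau)e_i(G)=\ip{w}{e_i}\leq\frac{2i\delta}{\sqrt i}.\]
Since $y(Q)\geq(i+1)\delta$, the quantity $1/\tau$ is non-increasing in $y(G)$, and $y(G)\geq i\delta$. Hence, $1/\tau\leq\frac{y(Q)+i\delta}{(2i+1)\delta}$. Together with Lemma~\ref{lem:basic}(a), this gives
\[e_{i+1}(Q)\leq e_i(Q)\leq\frac{2i}{2i+1}\cdot\frac{y(Q)+i\delta}{\sqrt i}\leq\frac{y(Q)+i\delta}{\sqrt{i+1}},\]
where the last step uses $4i(i+1)\leq(2i+1)^2$. This proves \eqref{eq:induction}. For $Q\in L$, one more application of Lemma~\ref{lem:basic}(a) gives $y(Q)-z_L(Q)\leq e_r(Q)\leq2y(Q)/\sqrt r$.
\end{proof}

Let $y_1\in Y$ have maximum $\ell_1$-norm. Let $D$ be the maximum $\ell_1$-distance of a vector of $Y$ from the span of $y_1$. Every $y\in Y$ can be written as $ty_1+\rho$ with $\|\rho\|_1\leq\min\{D,\|y\|_1\}$. As $\|y\|_1\leq\|y_1\|_1$, we may take $|t|\leq2$. Since $\rho(A)=0$, we obtain
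\begin{equation}\label{eq:line}
|y(Q)|\leq2|y_1(Q)|+D/2\quad\text{for all }y\in Y\text{ and }Q\subseteq A.
\end{equation}

\begin{lemma}\label{lem:line}
There are absolute constants $n_0$ and $D_0$ such that $D\leq D_0$ whenever $n\geq n_0$.
\end{lemma}

\begin{proof}
Let $T=10^7$ and $n_0=2^{3T}+1$. Set $E=D/8$ and assume, for the sake of contradiction, that $E$ exceeds a sufficiently large absolute constant. All $O(1)$ terms below are bounded in absolute value by absolute constants.

{\em Step 1: two sets that separate the two directions.} Let $y_2\in Y$ be at distance $D$ from the span of $y_1$. Then, $y_1$ is at distance at least $D/2$ from the span of $y_2$. Indeed, for $|t|\geq1/2$ we have $\|y_1-ty_2\|_1\geq|t|D$, and for $|t|\leq1/2$ we have $\|y_1-ty_2\|_1\geq\|y_1\|_1/2\geq D/2$. By the duality of the $\ell_1$- and $\ell_\infty$-norms, there are $v_1,v_2\in[-1,1]^A$ with $\ip{v_1}{y_1}=\ip{v_2}{y_2}=D/2$ and $\ip{v_1}{y_2}=\ip{v_2}{y_1}=0$.

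Apply Lemma~\ref{lem:round}(ii) to $y_1,y_2$ with $w_1=(\one+v_1)/4$, $w_2=(\one+v_2)/4$, and $w_3=\one-w_1-w_2$. We get a partition $A_1,A_2,A_3$ of $A$ on which $y_1$ has values $(E,0,-E)$ and $y_2$ has values $(0,E,-E)$, up to an error of at most $6$ in each entry. By \eqref{eq:line},
\begin{equation}\label{eq:bounded}
|y(A_i)|\leq 2(E+6)+4E\leq7E\quad\text{for all }y\in Y\text{ and }i=1,2,3.
\end{equation}
From now on, we use only these facts, which are symmetric in the indices $1$ and $2$.

{\em Step 2: two fractional ballots.} Let $W=A_1\cup A_2$, and let $y^*\in Y$ attain $H=\max_{y\in Y}y(W)$. As $y(W)=-y(A_3)$, we have $E-6\leq H\leq7E$. By symmetry, assume that $y^*(A_1)\geq y^*(A_2)$. Since $H>0$, we have $y^*(A_1)>0$, and $\sigma=y^*(A_2)/y^*(A_1)$ lies in $(-1,1]$. Define
\[\psi_1=(1+\sigma)\one_{A_1}+0.1\cdot\one_W\qquad\text{and}\qquad\psi_2=\one_{A_2}-\sigma\one_{A_1}+0.1\cdot\one_W.\]
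Then, $\psi_1+\psi_2=1.2\cdot\one_W$ and
\begin{equation}\label{eq:psi}
\begin{aligned}
\ip{\psi_1}{y^*}&=1.1H,&\qquad\ip{\psi_1}{y_2}&=0.1E+O(1),\\
\ip{\psi_2}{y^*}&=0.1H,&\ip{\psi_2}{y_2}&=1.1E+O(1).
\end{aligned}
\end{equation}
The entries of $\psi_i$ have absolute value at most $2.1$, so $u_i=\frac12\one+\frac15\psi_i$ belongs to $[0,1]^A$. For every $y\in Y$, we have $\ip{u_i}{y}=\ip{\psi_i}{y}/5$. In particular, $\ip{u_i}{y}\geq E/50-O(1)$ for $i\in\{1,2\}$ and $y\in\{y^*,y_2\}$.

{\em Step 3: one list for both directions.} Let $\delta=E/10^6$ and $r=10^4$. Split each $A_i$ into at most $T$ cells by applying Lemma~\ref{lem:round}(ii) to $y^*$ and $y_2$, with $T$ equal weight vectors. By \eqref{eq:bounded}, every cell $B$ has $|y(B)|\leq7E/T+2T\leq\delta$ for $y\in\{y^*,y_2\}$. Let $L$ list all unions of cells $Q$ with $y^*(Q)\geq r\delta$ and $y_2(Q)\geq r\delta$. Two applications of Lemma~\ref{lem:transfer} give
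\[z_L(Q)\geq0.98\max\{y^*(Q),y_2(Q)\}\quad\text{for all }Q\in L.\]
The vectors $u_1$ and $u_2$ are constant on cells, and their inner products with $y^*$ and $y_2$ are at least $E/50-O(1)\geq(r+2)\delta$. By Lemma~\ref{lem:round}(i) with $s=2$, both are convex combinations of indicator vectors of ballots in $L$. Therefore, $\ip{\psi_1}{z_L}\geq0.98\ip{\psi_1}{y^*}$ and $\ip{\psi_2}{z_L}\geq0.98\ip{\psi_2}{y_2}$. Adding these inequalities, and using \eqref{eq:psi} and $z_L\in Y$, we get
\[1.2H\geq1.2\,z_L(W)\geq1.078(H+E)-O(1).\]
Thus, $1.078E-O(1)\leq0.122H\leq0.854E$, which is false for large $E$.
\end{proof}

Now apply Lemma~\ref{lem:round}(i) to $w=\frac km\one$ and the three vectors $\one$, $p$, and $y_1$. This gives a set $Q$ for which $|Q|$, $p(Q)$, and $y_1(Q)$ are within $3$ of $k$, $k^2/m$, and $0$, respectively. Adding or removing at most three alternatives, we get a committee $C$ with $p(C)\leq k^2/m+6$ and $|y_1(C)|\leq6$. By \eqref{eq:line} and Lemma~\ref{lem:line}, every profile $P$ satisfies
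\[x_P(C)=p(C)+(x_P-p)(C)\leq\frac{k^2}{m}+18+\frac{D_0}{2}.\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Implications}\label{sec:implications}
\citet{CLMP24} derive negative results for four problems from their impossibility. Theorem~\ref{thm:possible} gives a positive counterpart to each of them, as long as no agent is completely indifferent.

\subsection{Minimax approval voting}
The minimax objective of \citet{BKS07} assigns the cost $\max_i d(P_i,C)$ to a committee $C$. A randomized rule has approximation ratio at most $\rho$ if, on every profile, the expected cost of its committee is at most $\rho$ times the optimal cost.

\begin{theorem}
For rules that are strongly GSP in expectation, the following hold.
\begin{itemize}
\item[(a)] With non-trivial ballots, a ratio of $3-\frac{2}{k+1}+\varepsilon$ is achievable for all $n$, $m$, $k$, and $\varepsilon>0$.
\item[(b)] With all ballots, a ratio of $3$ is achievable if $k\in\{1,m-1\}$, and no finite ratio is achievable if $n\geq6$ and $\min\{k,m-k\}\geq26$.
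\end{itemize}
\end{theorem}

\begin{proof}
Let $C^*$ be an optimal committee and let $M$ be its cost. We have $M=0$ exactly when all ballots equal $C^*$. So, a finite ratio requires unanimity, and the negative claim follows from Theorem~\ref{thm:six}. For unanimous rules, we need to consider only $M\geq1$. If $k\in\{1,m-1\}$, any two committees are within distance $2$, so the rule of Theorem~\ref{thm:small} has cost at most $M+2\leq3M$.

For (a), we recall why a Pareto-efficient committee $C$ has cost at most $(3-\frac2{k+1})M$ \citep{CKM10}. If no agent prefers $C$ to $C^*$, then all agents are indifferent between them and $C$ is optimal. Otherwise, by parity, some agent has $d(P_i,C)\leq d(P_i,C^*)-2$. Then, $d(C,C^*)\leq\min\{2M-2,2k\}\leq\frac{2k}{k+1}M$, and the triangle inequality gives the bound. Now use Theorem~\ref{thm:possible} with $\varepsilon/m$ in place of $\varepsilon$. Serial dictatorship is Pareto-efficient, and the perturbation adds at most $\varepsilon\leq\varepsilon M$ to the expected cost.
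\end{proof}

\subsection{Participatory budgeting}
Here, the alternatives are projects with arbitrary costs, and the outcomes are the maximal sets of projects that fit within a budget. Each agent maximizes the expected number of her approved projects that are funded. Suppose that we exclude the ballots for which this number is the same in all outcomes. Then, Theorem~\ref{thm:possible} gives a mechanism that is strongly GSP in expectation and always funds a maximal set. It is also unanimous: if all agents approve exactly the same maximal feasible set, this set is their unique common favourite and is funded with certainty.

\subsection{Classification and constrained facility location}
Consider a finite metric space with a set $X$ of allowed points. Each agent reports a point and pays her distance to the selected point of $X$. For the shortest-path metric of a connected graph, this is constrained facility location. For the Hamming metric on labelings, with $X$ induced by a concept class, it is the problem of classification with shared inputs of \citet{MPR12}, whose objective is a weighted sum of the agents' costs.

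\begin{theorem}
Fix a finite metric space, a set $X$ of allowed points, positive weights for the $n$ agents, and $\varepsilon>0$. Suppose that agents' locations and reports are restricted to points that are not equidistant from all points of $X$. Then, some mechanism that is strongly GSP in expectation has ratio at most $3+\varepsilon$ for the maximum cost and at most $2n-1+\varepsilon$ for the weighted total cost.
\end{theorem}

\begin{proof}
Let agent $1$ have the largest weight. Let $C$ be the outcome of serial dictatorship and $C^*$ an optimal point. Then, $d(P_1,C)\leq d(P_1,C^*)$, and so $d(P_i,C)\leq d(P_i,C^*)+2d(P_1,C^*)$ for $i\geq2$. This gives the ratios $3$ and $2n-1$ for serial dictatorship. The rule of Theorem~\ref{thm:possible} coincides with it whenever the optimal cost is zero. On the finitely many other profiles, a sufficiently small perturbation increases the ratios by at most $\varepsilon$.
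\end{proof}

In the hypercube instances that \citet{CLMP24} use for their lower bounds, our restriction excludes just two of the $2^m$ points.

\section{Discussion}
A few cases remain open. When all ballots are allowed, we have not determined whether unanimity is achievable for $2\leq\min\{k,m-k\}\leq25$, apart from $(m,k)=(4,2)$, and our impossibility needs six agents. The constants in Theorem~\ref{thm:main} are far too large to say anything about elections of realistic size, and it would be interesting to know whether the same bound holds with a handful of agents. Our positive result is a statement about existence. The rule is close to a serial dictatorship, its incentives rest on very small probabilities, and we have not addressed its running time. We do not know whether, for non-trivial ballots and general $k$, a unanimous rule that is strongly GSP in expectation can also be anonymous.

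\end{document}
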